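# Long steps and finite termination in the relaxation method for full-dimensional feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Gutiérrez and Todorov proved that the relaxation method converges for every linear semi-infinite system with a full-dimensional feasible set, provided that the parameters lie in $[\nu,2]$, $\nu>0$, and each selected inequality has at least $1/M$ of the largest violation. We extend their theorem to independent nonnegative parameters with $E\lambda\ge\nu$ and $E\lambda^2\le 2E\lambda<\infty$. If these parameters have a common law with unbounded support, the method almost surely ends at an exactly feasible point.

Let $K$ bound the ratio of distance to radius for an inscribed ball. One explicit law, independent of all data, needs $O(M^2K^6\log^2(2MK))$ iterations with probability at least $1/2$. In the worst case over all dimensions, this is optimal under the moment conditions, up to the logarithms. If $K$ and $M$ are known, a deterministic sequence needs $O(MK^4\log(2MK))$ iterations, and no deterministic sequence fixed in advance lowers the exponent $4$ in all dimensions.

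## 1 Introduction

Consider a linear semi-infinite system in $\mathbb R^n$,

$$\sigma=\{a_t'x\ge b_t,\ t\in T\},\tag{1}$$

with an arbitrary index set $T$, nonzero vectors $a_t$ and feasible set $F$. We assume throughout that $\dim F=n$. At iteration $r$, the relaxation method selects an inequality whose normalized violation is at least $1/M$ times the supremum of all such violations. It then moves along the corresponding normal by $\lambda_r$ times the selected violation.

The method goes back to Agmon [1] and to Motzkin and Schoenberg [11]. For finite systems and a most violated inequality, it terminates when $\lambda_r$ is a constant equal or close enough to $2$; see [11] and Goffin [6]. Infinite systems were studied by Hu [9], among others.

Our starting point is the paper of González-Gutiérrez and Todorov [7]. Its main result, [7, Theorem 3], states that for $\lambda_r\in[\nu,2]$ the method either ends or converges to a point of $F$. By [7, Theorem 7], the convergence is linear if the parameters stay in a compact subinterval of $(0,2)$ and the norms $\|a_t\|$ are bounded above and away from zero. Ferrer et al. [5] obtained geometric convergence with a random parameter. These results do not guarantee that any iterate is feasible, and for $M>2$ no parameters in $(0,2]$ can guarantee it (Remark 4).

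Finite termination is known for methods that prescribe the length of the step, or add a prescribed length to it. Examples are the perceptron [12, 2] and the overrelaxation methods of [4, 13, 10]. These require a length scale as input. We keep the step proportional to the violation and change only the range of $\lambda_r$.

Random parameters that may exceed $2$, subject to $E\lambda(2-\lambda)\ge0$, were introduced by Combettes and Madariaga [3], who proved asymptotic convergence results with each parameter bounded. We use their moment condition and show that an unbounded law forces termination.

To count iterations, let $B_\rho(z)$ denote a closed ball and put

$$\kappa(x)=\inf\{\|x-z\|/\rho:\ \rho>0,\ B_\rho(z)\subset F\}.$$

Let $K\ge1$ be an upper bound for $\kappa(x^0)$. We prove the following.

- **Convergence and termination.** Theorem 3 contains both theorems of [7]. It also gives almost sure termination for independent, identically distributed (i.i.d.) parameters that satisfy the moment condition and have unbounded support.
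- **Random parameters.** For such a law, let $p(s)=P(\lambda>s)$. With probability at least $1/2$, the method ends within $8K^2/p(20MK^2)$ iterations (Theorem 7). For $K^2\ge8$, some system and selection rule force at least $\lfloor K^2/(6p(MK^2/8))\rfloor$ iterations with probability at least $1/2$ (Theorem 10). The best order under the moment condition is $M^2K^6$, up to logarithms.
- **Deterministic parameters.** If $K$ and $M$ are known, a periodic sequence ends within $O(MK^4\log(2MK))$ iterations (Theorem 9). Every sequence fixed in advance needs $\Omega(K^4)$ iterations on some system as $K\to\infty$ (Theorem 12).

The upper bounds do not depend on $n$ or $T$. The lower bounds use systems of large dimension. They concern the relaxation method only: a perceptron that is given the radius of a suitable ball needs $O(K^2)$ steps. To our knowledge, the termination statement and the iteration bounds are new.

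Section 2 describes the algorithm and proves convergence and termination. Section 3 bounds the number of iterations, and Section 4 constructs the worst-case examples.

## 2 The algorithm and analysis of termination

The method is unchanged when an inequality is multiplied by a positive number, so we assume $\|a_t\|=1$. The function

$$f(x)=\sup_{t\in T}\,(b_t-a_t'x)$$

is finite, convex and $1$-Lipschitz, and $B_\rho(z)\subset F$ if and only if $f(z)\le-\rho$. The function $\kappa$ is finite and upper semicontinuous, and $\kappa\ge1$ outside $\operatorname{int}F$.

**Algorithm 1** *Fix $M\ge1$ and $x^0\in\mathbb R^n$. For $r=0,1,\dots$:*

1. *Put $\mu_r=f(x^r)$. If $\mu_r\le0$, stop.*
2. *Select $t_r\in T$ with $\varepsilon_r:=b_{t_r}-a_{t_r}'x^r\ge\mu_r/M$.*
3. *Take $\lambda_r\ge0$, and put $\ell_r=\lambda_r\varepsilon_r$ and $x^{r+1}=x^r+\ell_ra_{t_r}$.*

For $M=1$, Step 2 presupposes that the supremum is attained. Let $\tau\le\infty$ be the first $r$ with $x^r\in F$. Our condition on the parameters is

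$$\lambda_0,\lambda_1,\dots\ \text{are independent and nonnegative},\qquad E\lambda_r\ge\nu>0,\qquad E\lambda_r^2\le2E\lambda_r<\infty.\tag{H}$$

It implies $E\lambda_r\le2$ and $E\lambda_r^2\le4$. The inequality is selected before $\lambda_r$ is drawn. That is, $(a_{t_r},b_{t_r})$ is a measurable function of $\lambda_0,\dots,\lambda_{r-1}$.

**Remark 2** For deterministic parameters, (H) says exactly that $\lambda_r\in[\nu,2]$. The selection procedure of [7] satisfies Step 2. Hence the next theorem covers every run considered in [7].

**Theorem 3** *Let $\dim F=n$ and assume (H). Almost surely, either $\tau<\infty$, or $x^r$ converges to a point $\bar x\in F$ and*

$$\limsup_r\|x^r-\bar x\|^{1/r}\le\exp\Big(-\frac{\nu}{M\kappa(\bar x)^2}\Big),\qquad \limsup_r\lambda_r\le M\kappa(\bar x)^2.\tag{2}$$

*In particular, if the $\lambda_r$ have a common law with unbounded support, then $\tau<\infty$ almost surely.*

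**Proof.** Let $B_\rho(z)\subset F$ and $r<\tau$. Since $a_{t_r}'(z-x^r)\ge\rho+\varepsilon_r$, expanding the square gives

$$\|x^{r+1}-z\|^2\le\|x^r-z\|^2-2\rho\ell_r+\lambda_r(\lambda_r-2)\varepsilon_r^2.\tag{3}$$

For $r\ge\tau$ put $\varepsilon_r=\ell_r=0$ and $x^{r+1}=x^r$, so that (3) still holds. Since $\varepsilon_r\le\|x^r-z\|$ and $\lambda_r$ is independent of $\varepsilon_r$, all terms are integrable by induction. By (H), the last term has nonpositive mean. Therefore

$$\nu\sum_rE\varepsilon_r\le\sum_rE\ell_r\le\frac{\|x^0-z\|^2}{2\rho}.$$

Thus, almost surely, $\sum_r\ell_r<\infty$ and $\varepsilon_r\to0$. The variances of the $\lambda_r$ are bounded, so the strong law of large numbers also gives $\liminf_r r^{-1}\sum_{i<r}\lambda_i\ge\nu$ almost surely.

Fix an outcome with these three properties and with $\tau=\infty$. Then $x^r$ converges to some $\bar x$. Moreover $f(\bar x)=0$, because $0<\mu_r\le M\varepsilon_r$.

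Let $v$ be the element of least norm of the compact convex set $C=-\partial f(\bar x)$. Then $u'v\ge\|v\|^2$ for all $u\in C$. Every ball $B_\rho(z)\subset F$ satisfies $-\rho\ge f(z)\ge-v'(z-\bar x)$, so $\|v\|\ge1/\kappa(\bar x)$.

For every $y$ we have $f(y)\ge\varepsilon_r-a_{t_r}'(y-x^r)$. Passing to the limit shows that all cluster points of $\{a_{t_r}\}$ belong to $C$. Hence, given $k>\kappa(\bar x)$, we have $a_{t_r}'v\ge k^{-2}$ for all large $r$.

Put $W_r=\sum_{i\ge r}\ell_i$, so that $W_r\ge\|x^r-\bar x\|>0$. For large $r$,

$$M\varepsilon_r\ge f(x^r)\ge v'(\bar x-x^r)=\sum_{i\ge r}\ell_i\,a_{t_i}'v\ge\frac{W_r}{k^2}.$$

Multiplying by $\lambda_r$ gives $\lambda_rW_r\le Mk^2\ell_r$. Since $\ell_r\le W_r$, it follows that $\lambda_r\le Mk^2$. It also follows that

$$W_{r+1}=W_r-\ell_r\le W_r\exp\big(-\lambda_r/(Mk^2)\big).$$

Iterating this inequality and letting $k\downarrow\kappa(\bar x)$ proves (2).

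Finally, an i.i.d. sequence with unbounded support has $\limsup_r\lambda_r=\infty$ almost surely. This excludes (2). ∎

**Remark 4** Consider $\{x\ge-t,\ t\in[0,1]\}$ in $\mathbb R$, with $x^0=-1$ and the selection $\varepsilon_r=\mu_r/M$. Then $x^{r+1}=(1-\lambda_r/M)x^r$, so the run is infinite whenever all $\lambda_r<M$. Consequently, an i.i.d. law satisfying (H) gives almost sure termination for every full-dimensional system, every $M$ and every selection rule if and only if its support is unbounded.

## 3 Number of iterations of the algorithm

We use $\kappa(x^r)^2$ as a potential. The first lemma is a standard consequence of convexity; compare [10, Lemma 2.1].

**Lemma 5** *Let $x\notin F$, $B_\rho(z)\subset F$ and $\|x-z\|\le k\rho$. For every $s\in(0,\rho]$ there is a ball $B_s(y)\subset F$ with $\|x-y\|\le k(s+f(x))$.*

**Proof.** Put $\theta=(s+f(x))/(\rho+f(x))\in(0,1]$ and $y=x+\theta(z-x)$. Then $f(y)\le(1-\theta)f(x)-\theta\rho=-s$ and $\|x-y\|\le\theta k\rho\le k(s+f(x))$. ∎

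The next lemma applies the perceptron estimate (see [2]) to a ball whose radius is the length of the step. This ball enters only the analysis.

**Lemma 6** *Let $r<\tau$, $B_\rho(z)\subset F$ and $\|x^r-z\|\le k\rho$.*

*(i) If $\lambda_r\ge5Mk^2$ and $\ell_r\le\rho$, then $\kappa(x^{r+1})^2\le k^2-\frac12$.*

*(ii) For every $\lambda_r\ge0$,*

$$\kappa(x^{r+1})^2\le k^2+\lambda_r(\lambda_r-2)\frac{\varepsilon_r^2}{\rho^2}-\frac12\,\mathbf 1\{\lambda_r\ge5Mk^2\}.$$

**Proof.** (i) We have $k\ge1$ and $\ell_r\ge5k^2\mu_r$. Lemma 5 gives a ball $B_{\ell_r}(y)\subset F$ with $\|x^r-y\|\le k(\ell_r+\mu_r)$. Apply (3) to this ball. The last term of (3) is at most $\ell_r^2$, so

$$\frac{\|x^{r+1}-y\|^2}{\ell_r^2}\le k^2\Big(1+\frac1{5k^2}\Big)^2-1\le k^2+\frac25+\frac1{25}-1<k^2-\frac12.$$

(ii) If $\lambda_r<5Mk^2$ or $\ell_r>\rho$, divide (3) by $\rho^2$. In the remaining case use (i), noting that $\lambda_r(\lambda_r-2)\ge0$. ∎

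**Theorem 7** *Let $\dim F=n$, $K\ge1$ and $\kappa(x^0)\le K$. Let the parameters be i.i.d. and satisfy (H), and put $p(s)=P(\lambda_0>s)$. If $0<\delta<1$ and $p(10MK^2/\delta)>0$, then with probability at least $1-\delta$,*

$$\tau\le\frac{4K^2}{\delta\,p(10MK^2/\delta)}.$$

**Proof.** Put $Q_r=\kappa(x^r)^2$ for $r<\tau$, and $Q_r=0$ otherwise. Fix values of $\lambda_0,\dots,\lambda_{r-1}$ for which $r<\tau$. For $k>\kappa(x^r)$, choose a ball as in Lemma 6 and integrate (ii) with respect to $\lambda_r$. By (H), the result is at most $k^2-\frac12p(5Mk^2)$. Let $k\downarrow\kappa(x^r)$. Since $p$ is right-continuous,

$$E[Q_{r+1}\mid\lambda_0,\dots,\lambda_{r-1}]\le Q_r-\tfrac12\,p(5MQ_r)\,\mathbf 1\{r<\tau\}.\tag{4}$$

Thus $Q_r$ is a nonnegative supermartingale. Let $\zeta$ be the first $r$ with $Q_r>2K^2/\delta$. The maximal inequality gives $P(\zeta<\infty)\le\delta/2$.

Write $p_*=p(10MK^2/\delta)$. For $r<\zeta$ we have $p(5MQ_r)\ge p_*$. Taking expectations in (4) and summing therefore gives $E\min\{\tau,\zeta\}\le2K^2/p_*$. By Markov's inequality, $\min\{\tau,\zeta\}$ exceeds $4K^2/(\delta p_*)$ with probability at most $\delta/2$. Outside these two exceptional events, the asserted bound holds. ∎

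**Corollary 8** *Draw the parameters independently from the law*

$$P(\lambda=2^i)=\frac{4^{-i}}{i(i+1)}\quad(i\ge1),\qquad \lambda=1\ \text{otherwise}.$$

*If $\dim F=n$, $K\ge1$, $\kappa(x^0)\le K$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\tau\le1600\,\delta^{-3}M^2K^6\log_2^2(40MK^2/\delta).$$

**Proof.** We have $E\lambda^2\le2\le2E\lambda$, so (H) holds. For $s\ge1$, the atom $2^i\in(s,2s]$ gives $p(s)\ge1/(4s^2\log_2^2(4s))$. Apply Theorem 7. ∎

If $K$ is known, long steps can be taken more often than (H) permits. Periodic long steps have also been used, for a different purpose, in smooth gradient descent [8].

**Theorem 9** *Let $\dim F=n$, $K\ge1$, $\kappa(x^0)<K$ and $0<\nu\le2$. Put*

$$J=\big\lceil2\nu^{-1}MK^2\ln(2MK^4)\big\rceil.$$

*Arrange the parameters in cycles, each consisting of $J$ arbitrary values in $[\nu,2]$ followed by the value $5MK^2$. Then $\tau\le2K^2(J+1)$.*

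**Proof.** Consider a cycle with indices $r_0,\dots,q=r_0+J$, where $q<\tau$. Suppose that $B_\rho(z)\subset F$ and $\|x^{r_0}-z\|\le k\rho$ with $k\le K$. By (3), $\|x^r-z\|\le k\rho$ for $r_0\le r\le q$.

To estimate $\varepsilon_q$, temporarily replace $\lambda_q$ by $2$, and put $W_r=\sum_{i=r}^q\ell_i$. Summing (3) shows that

$$W_r\le\frac{\|x^r-y\|^2}{2s}\quad\text{for every ball }B_s(y)\subset F.$$

In particular, $W_r\le k^2\rho/2$. We also have $W_r\le2k^2\mu_r$. This follows from the preceding bound if $\mu_r\ge\rho$, and from Lemma 5 with $s=\mu_r$ otherwise. Hence $\ell_r\ge\nu\mu_r/M\ge\nu W_r/(2MK^2)$, and

$$2\varepsilon_q=W_q\le e^{-\nu J/(2MK^2)}\,\frac{K^2\rho}{2}\le\frac{\rho}{4MK^2}.$$

With the actual value $\lambda_q=5MK^2$ we thus have $\ell_q\le\rho$. Lemma 6(i) gives $\kappa(x^{q+1})^2\le k^2-\frac12$.

By induction, $\kappa^2<K^2-c/2$ after $c$ complete cycles. For $c=\lfloor2K^2\rfloor$ this is less than $1$, which is impossible at an infeasible point. ∎

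## 4 Worst-case examples

In both constructions there is a unit vector $e$ such that every unit normal $g$ satisfies $e'g=1/K$. Then $f(x^0+Re)=f(x^0)-R/K$. Letting $R\to\infty$ shows that $F$ is full-dimensional and $\kappa(x^0)\le K$.

### 4.1 Random values of $\lambda_r$

The following system does not depend on the parameters, and its selection rule uses only their past values.

**Theorem 10** *Let $K^2\ge8$, $M\ge1$ and $N\in\mathbb N$. In some dimension $n$ there are a system with $\dim F=n$, a point $x^0$ with $\kappa(x^0)\le K$, and a selection rule with the following property: $\tau\ge N$ whenever fewer than $\lfloor K^2/2\rfloor$ of the numbers $\lambda_0,\dots,\lambda_{N-1}\ge0$ exceed $MK^2/8$.*

*Consequently, if $P(\lambda_r>MK^2/8)\le p_*$ for all $r$ and $Np_*\le K^2/6$, then $P(\tau\ge N)\ge1/2$. Under (H), one may take $N=\lfloor M^2K^6/1536\rfloor$.*

**Proof.** *The system.* Put $Q=K^2$ and $m=\lfloor Q/2\rfloor$. Consider the words $w$ of length $|w|\le m$ whose letters are pairs of integers $(r,i)$ with $0\le r<N$ and $1\le i\le N$. The space has one coordinate $x_w$ for each word, including the empty word $\emptyset$.

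For a nonempty word $w$ with last letter $(r,i)$, let $w^-$ be $w$ without that letter, and put

$$\alpha_w=\frac1{Q-|w^-|}\le\frac2Q\le\frac14,\qquad\gamma_w=\sqrt{1-\alpha_w},\qquad\Delta_w=2^{-i}.$$

Define affine functions by

$$\varphi_\emptyset=1-\frac{x_\emptyset}K,\qquad\varphi_w=\varphi_{w^-}+\frac{\alpha_w}{\gamma_w}x_w-\Delta_w,\qquad h_w=\varphi_{w^-}-\gamma_wx_w.$$

The system is $\{h_w(x)\le s:\ w\ne\emptyset,\ s\in[0,1]\}$, and $x^0=0$.

Let $v_w=-\nabla\varphi_w$ and $g_w=-\nabla h_w$. Induction gives $\|v_w\|^2=1/(Q-|w|)$. Hence $g_w$ is a unit vector, and its $\emptyset$-coordinate is $1/K$.

If $w$ is a prefix of a word $u$, possibly equal to it, then $g_w'v_u=\alpha_w-\alpha_w=0$. Otherwise $g_w'v_u=\|v_c\|^2>0$, where $c$ is the longest common prefix of $w^-$ and $u$. If $u$ is not a prefix of $w$, then $g_w'g_u=g_w'v_{u^-}\ge0$. By symmetry, all products $g_w'g_u$ are nonnegative. Thus no step increases any $\varphi_u$ or $h_u$.

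*The selection rule.* Put $\Phi_r=\max_w\varphi_w(x^r)$, and let $A_r$ be a shortest maximizing word, with ties broken in a fixed order. Choose $i$ with $\Phi_r/4<2^{-i}\le\Phi_r/2$, and let $w_r$ be $A_r$ followed by $(r,i)$. Select the inequality

$$h_{w_r}\le(1-1/M)\Phi_r.$$

If this prescription is undefined or inadmissible, select a most violated inequality instead.

*The run.* Assume that fewer than $m$ of the first $N$ parameters exceed $MQ/8$. Call step $j$ *large* if $\alpha_{w_j}\ell_j>\Delta_{w_j}$. At time $r$, call a word *open* if it is empty or equals $w_j$ for a large step $j<r$. We prove by induction on $r<N$ that $A_r$ is open, the prescription is admissible, and

$$2^{-r}\le\Phi_r=h_{w_r}(x^r)=\mu_r\le1.$$

We have $\Phi_0=1$. For $r\ge1$, the previous step leaves $\varphi_{w_{r-1}}$ equal to $\Phi_{r-1}-\Delta_{w_{r-1}}$, so $\Phi_{r-1}/2\le\Phi_r\le\Phi_{r-1}$. This gives the bounds on $\Phi_r$ and shows that $1\le i\le r+1\le N$.

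Each earlier step has $\varepsilon_j=\Phi_j/M$. If it is large, then $\ell_j>\Phi_j/(4\alpha_{w_j})$, whence

$$\lambda_j>MQ/8\qquad\text{and}\qquad\ell_j>\Phi_j.\tag{5}$$

By induction, every proper prefix of an earlier $w_j$ is open. Suppose that $w$ is not open. Then either $x^r_w=0$, or $w=w_j$ for a step that is not large and $x^r_w=\gamma_w\ell_j$. In both cases,

$$\varphi_w(x^r)\le\varphi_{w^-}(x^r),\qquad h_w(x^r)\le\varphi_{w^-}(x^r)\le\Phi_r.$$

The first inequality shows that $A_r$ is open. Its nonempty prefixes correspond to distinct large steps, so $|A_r|<m$ by (5). Therefore $w_r$ is one of our words. Its coordinate is still zero, so $h_{w_r}(x^r)=\Phi_r$.

For an open word $w_j$, (5) gives $h_{w_j}(x^r)\le\Phi_j-\ell_j<0$. Hence $\mu_r=\Phi_r$ and $\varepsilon_r=\mu_r/M$. This completes the induction and proves $\tau\ge N$.

Finally, $m\ge3Q/8$. By Markov's inequality, the assumption on the parameters fails with probability at most $Np_*/m\le4/9$. Under (H) we may take $p_*=256/(MQ)^2$, because $E\lambda_r^2\le4$. ∎

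If the parameters are uniformly bounded, then $p_*=0$ is allowed for large $K$, and $N$ is arbitrary. So uniformly bounded parameters admit no bound on $\tau$ in terms of $K$ and $M$ alone, even for $M=1$.

### 4.2 Values of $\lambda_r$ fixed in advance

Let $\Lambda=(\lambda_0,\dots,\lambda_{N-1})$ be a list of positive numbers. Call $\Lambda$ *$Q$-resisted* if, in some Euclidean space, there are

- unit vectors $e,g_0,\dots,g_{N-1}$ with $e'g_s=Q^{-1/2}$,
- affine functions $h_s$ with $\nabla h_s=-g_s$, and
- a point $x^0$,

such that the points $x^{r+1}=x^r+\lambda_rh_r(x^r)g_r$ satisfy

$$h_r(x^r)=\max_sh_s(x^r)>0\qquad(0\le r<N).$$

These points form a run of Algorithm 1 on the system $\{h_s\le0\}$, admissible for every $M$, with $\tau\ge N$.

The empty list is resisted by convention. The property is preserved when the first entry is deleted. It is also preserved when $Q$ is increased, since $e$ can be tilted into a new dimension.

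**Lemma 11** *Let $Q\ge5000$. Every list $\Lambda$ either is $Q$-resisted or splits into an initial part of length at least $Q/17$ and a remainder $\Lambda_2$ with the following property: if $\Lambda_2$ is $(Q-580)$-resisted, then $\Lambda$ is $Q$-resisted.*

**Proof.** Put $\alpha=1/Q$, $d=300\alpha^2$ and $\beta=\alpha+d$. Note that $16d<\alpha$. Call an index $s$ *large* if $\beta\lambda_s\ge1$. Prepend a large entry to the list and renumber from $0$. It suffices to resist this longer list.

Let $q_0$ be the last large index below $\lfloor Q/16\rfloor$, and let $q_1<q_2<\cdots$ be the later large indices. Put $E_0=\{0,\dots,q_0\}$ and $E_j=\{q_{j-1}+1,\dots,q_j\}$. The last set may be cut short by the end of the list, in which case it contains no large index. Terms involving $q_{-1}$ are omitted below.

*Step 1: the normals.* Define a symmetric matrix $D$ by $D_{ss}=\alpha-1$ and, for $i<s$,

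$$D_{is}=\begin{cases}2\alpha,&i,s\in E_0,\\ 8\alpha,&s\in E_j,\ j\ge1,\ i=q_{j-1},\\ -d,&s\in E_j,\ j\ge1,\ i\in E_j\cup\{q_{j-2}\},\\ 0,&\text{otherwise.}\end{cases}$$

For a vector $\xi$, write $\eta_j=\sum_{s\in E_j}\xi_s$. Then

$$-\xi'D\xi\ge(1-\beta)\|\xi\|^2-2\alpha\eta_0^2+\sum_{j\ge1}\big(d\eta_j^2-16\alpha\eta_j\xi_{q_{j-1}}+2d\eta_j\xi_{q_{j-2}}\big).$$

Since $|E_0|\le Q/16$, we have $2\alpha\eta_0^2\le\|\xi\|^2/8$. Since $d\ge256\alpha^2+4d^2$, the $j$th summand is at least $-\frac14(\xi_{q_{j-1}}^2+\xi_{q_{j-2}}^2)$. Hence $-D-\frac14I$ is positive semidefinite, and is the Gram matrix of some vectors $u_s$.

Take orthonormal vectors $e,e_0,e_1,\dots$ orthogonal to all $u_s$, and put

$$g_s=\sqrt\alpha\,e+u_s+\tfrac12e_s,\qquad h_s(x)=1-g_s'x,\qquad x^0=0.$$

Then $g_i'g_s=\alpha-D_{is}$, and in particular $\|g_s\|=1$. With $\ell_r=\lambda_rh_r(x^r)$ we have

$$h_s(x^r)=1-\alpha S_r+R_s(r),\qquad S_r=\sum_{i<r}\ell_i,\qquad R_s(r)=\sum_{i<r}\ell_iD_{is}.$$

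Write $L_j=\ell_{q_j}$ and $L_{-1}=0$.

*Step 2: the run.* For $r\in E_0$ and every $s$, we have $R_s(r)\le2\alpha S_r=R_r(r)$. Thus $h_r(x^r)=1+\alpha S_r$ is positive and maximal. As $q_0$ is large, $2\alpha L_0\ge1+\alpha S_{q_0}$. The following statement therefore holds for $j=1$:

$$1\le2\alpha L_{j-1},\qquad S_{q_{j-1}+1}\le3L_{j-1},\qquad L_i\ge6L_{i-1}\quad(0\le i<j).\tag{6}$$

Suppose that the run has been verified before $E_j$ and that (6) holds. Put $L=L_{j-1}$. For $r\in E_j$ or $r=q_j+1$, define

$$\theta_r=\sum_{i\in E_j,\ i<r}\ell_i,\qquad P_r=8\alpha L-dL_{j-2}-d\theta_r,\qquad y_r=1-\alpha S_r+P_r.$$

For $r\in E_j$ we have $h_r(x^r)=y_r$ and

$$y_{r+1}=y_r-\beta\ell_r=(1-\beta\lambda_r)y_r.$$

At the first index of $E_j$, (6) and $S_r\ge L$ give $0<y_r\le9\alpha L$. Hence $y_r>0$ and $\theta_r\le9L$ throughout $E_j$, while $y_{q_j+1}\le0$.

We now compare the constraints at a time $r\in E_j$, and also at $r=q_j+1$ if $L_j\le6L$. In these cases $\theta_r\le15L$, so $P_r>7\alpha L$.

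- If $s\in E_j$, then $R_s(r)=P_r$ for $s\ge r$, and $R_s(r)=P_r-(1-\beta)\ell_s<P_r$ for $s<r$.
- If $s$ lies in a later set and $r\in E_j$, then $R_s(r)\le0$.
- If $s$ lies in an earlier set $E_i$ and $s\ne q_i$, then $R_s(r)\le6\alpha L_0$ for $i=0$, and $R_s(r)\le8\alpha L_{i-1}$ for $i\ge1$. Both bounds are at most $6\alpha L$.

It remains to consider $s=q_i$ with $i<j$. The indices before $s$ contribute at most $4\alpha L_i$ to $R_s(r)$. The index $s$ contributes $(\alpha-1)L_i$. The indices of $E_{i+1}$ that are not large contribute at most $72\alpha L_i$. These three contributions total at most $-L_i/2$. The only other positive contribution is $8\alpha L_{i+1}$, present when $q_{i+1}<r$.

- If $i=j-1$, that term is absent or at most $48\alpha L_i$, so $R_s(r)<0$.
- If $i=j-2$, then $R_s(r)\le-L_{j-2}/2+8\alpha L-d\theta_r<P_r$.
- If $i\le j-3$, then $R_s(r)\le8\alpha L_{j-2}<P_r$.

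Thus $h_r(x^r)$ is positive and maximal throughout $E_j$. If $L_j>6L$, then $S_{q_j+1}\le12L+L_j\le3L_j$, so (6) holds for $j+1$ and we continue. If the list ends during this process, it is $Q$-resisted.

*Step 3: attaching the remainder.* Otherwise, let $j\ge1$ be the first index with $L_j\le6L_{j-1}$, and put $q=q_j$. Let $\Lambda_2$ consist of the entries after $q$. The original list has $q\ge\lfloor Q/16\rfloor\ge Q/17$ entries before $\Lambda_2$.

Keep only $h_0,\dots,h_q$. The strict comparisons in Step 2 give

$$h_s(x^{q+1})<y_{q+1}\le0\qquad(s\le q).\tag{7}$$

Put $v=\sqrt\alpha\,e-24\alpha e_{q_{j-1}}-2\alpha e_q$. Then $\|v\|^2=\alpha+580\alpha^2\le1/(Q-580)$. For $r\le q$,

$$v'(x^{q+1}-x^r)=\alpha\sum_{r\le i<q}\ell_i-12\alpha L\,\mathbf 1\{r\le q_{j-1}\}<h_r(x^r).\tag{8}$$

Indeed, for $r\le q_{j-1}$ the middle expression is nonpositive, because $S_q\le12L$. For $r\in E_j$ it is at most $y_r-y_q<y_r$.

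Suppose that $\Lambda_2$ is $(Q-580)$-resisted. Then it is $\|v\|^{-2}$-resisted. Embed a system witnessing this so that its distinguished unit vector becomes $v/\|v\|$, and the orthogonal complement of that vector becomes orthogonal to our present space. Each new normal is then $v$ plus a vector orthogonal to the present space. Its product with $e$ is therefore $\sqrt\alpha$.

Place the starting point of the new system at $x^{q+1}$, and shrink that system and its run about this point by a factor $\omega>0$. As $\omega\to0$, the values of the new functions at $x^r$, $r\le q$, tend to the left side of (8), and the new iterates tend to $x^{q+1}$. By (7) and (8), for small $\omega$ neither system changes the maximal violations along the run of the other. Their union resists the whole list. ∎

**Theorem 12** *Let $\lambda_0,\lambda_1,\dots$ be positive numbers fixed in advance, possibly depending on $K$ and $M$. Let $N$ be an integer with*

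$$1\le N\le\frac{K^4-5000^2}{20000}.$$

*In some dimension $n$ there are a finite system with $\dim F=n$ and a point $x^0$ with $\kappa(x^0)\le K$ such that $\tau\ge N$ for a run that always selects a most violated inequality.*

**Proof.** We show by induction on $N$ that, for every $Q>0$, each nonempty list of length $N\le(Q^2-5000^2)/20000$ is $Q$-resisted. This inequality forces $Q>5000$, so Lemma 11 applies. If the list splits, its remainder has length at most

$$N-\frac Q{17}\le\frac{(Q-580)^2-5000^2}{20000}.$$

The remainder is therefore either empty or $(Q-580)$-resisted by induction. In both cases the whole list is $Q$-resisted. Take $Q=K^2$. ∎

## 5 Conclusions

The restriction $\lambda_r\le2$ of [7] can be replaced by the moment condition in (H) without losing linear convergence. For a full-dimensional feasible set, every unbounded i.i.d. law satisfying (H) almost surely turns convergence into finite termination.

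For fixed $M$, and in the worst case over all dimensions, the optimal exponent of $K$ is $6$ under (H). It is $4$ for deterministic sequences chosen in advance with knowledge of $K$. We have not determined the exact logarithmic factors, the optimal dependence on $M$ in the deterministic case, or the best bounds in a fixed dimension.
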